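# Learning to Control Covariance in Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a bandit problem in which $K$ arms produce vectors with a common known mean, and the payoff is a Lipschitz function of the sum of $T$ outcomes. The optimal policy adaptively steers the covariance of this sum, and regret bounds of order $\sqrt T$ are vacuous. We show that in every fixed dimension $d\ge2$, the minimax regret against this policy is of order $(KT)^{1/4}$, up to a factor $(\log K)^{1/4}$. If the covariance matrices are known but the distributions are otherwise unknown, the regret is polylogarithmic in $T$. The second result rests on a proof that the covariances determine the optimal value up to $O(K\log T)$. For finite families of bounded distributions, this improves the rate in Peng's nonlinear central limit theorem from $T^{-1/6}$ to $T^{-1/2}\log T$, which is optimal up to the logarithm. All results allow singular covariances.

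## 1 Introduction

Most bandit algorithms compare arms through their means, even when the objective is nonlinear. For concave objectives and knapsack constraints, this approach gives regret of order $\sqrt T$ up to logarithms (Badanidiyuru et al., 2013; Agrawal & Devanur, 2014). With knapsacks, it gives logarithmic regret when the underlying linear program is suitably nondegenerate (Flajolet & Jaillet, 2015; Li et al., 2021).

However, the means give no guidance when they coincide, as they do for fair gambles or for allocation rules that are all balanced on average. The choice of arm then affects only the fluctuations of the total. These are of order $\sqrt T$, so every policy has regret $O(\sqrt T)$, and no fixed mixture of arms need do better. Chen et al. (2023) study such bandits for a loss-averse decision maker and derive asymptotically optimal strategies. To our knowledge, the optimal regret rate has not been determined.

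A related question concerns known distributions. The normalized optimal value converges by the nonlinear central limit theorem of Peng (2019), but the available rates fall well short of the classical $T^{-1/2}$. For Lipschitz payoffs, Krylov (2020) and Huang & Liang (2019) obtain $T^{-1/6}$, and Krylov obtains $T^{-1/4}$ when third moments vanish. Song (2020) obtains $T^{-\alpha/2}$, for some $\alpha\in(0,1)$, under nondegeneracy. These results permit infinite families and weaker moment assumptions than ours. In unnormalized units, the general rate leaves an error of $T^{1/3}$.

We make three contributions. First, we show that replacing every arm by a Gaussian with the same covariance changes the optimal value by $O(K\log T)$. This settles the exponent in Peng's theorem for finite families of bounded laws.

Second, we determine the cost of learning the covariances. A simple policy has regret $O((KT\log K)^{1/4})$, and in dimension two or more every policy has regret $\Omega((KT)^{1/4})$ on some instance.

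Third, we show that everything beyond the covariances can be learned almost for free. Given the covariance matrices, a single policy has polylogarithmic regret over a nonparametric class of distributions.

## 2 Problem Formulation and Preliminaries

**Arms and outcomes.** Fix $d\ge1$ and $\beta\ge\sqrt{2d}$. Let $\mathcal D$ be the set of laws on $\{\xi\in\mathbb R^d:\|\xi\|\le\beta\}$ with mean zero and identity covariance. An instance is $\nu=(M_a,q_a)_{a\in[K]}$, where $q_a\in\mathcal D$ and $M_a\in\mathbb R^{d\times d}$ satisfies $\|M_a\|_F\le1$. Each pull of arm $a$ returns $M_a\xi$ for a fresh $\xi\sim q_a$.

The covariance $\Sigma_a=M_aM_a^\top$ may be singular or zero. By polar decomposition we may take $M_a=\Sigma_a^{1/2}$. After scaling, every finite family of bounded centered laws has this form for some $\beta$. For comparison, we also use instances with laws in $\mathcal D^+=\mathcal D\cup\{N(0,I)\}$.

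**Policy and performance.** A policy knows the horizon $T$ and a $1$-Lipschitz payoff $f:\mathbb R^d\to\mathbb R$, which may depend on $T$. It may randomize, and it observes only the outcomes of its own pulls. Its performance is $\mathbb Ef(Z_T)$, where $Z_t$ is the sum of the first $t$ outcomes. A known common mean can be absorbed into $f$.

**Optimal policy and regret.** The optimal value with $n$ rounds remaining satisfies
$$V_0^\nu=f,\qquad V_n^\nu(z)=\max_a\mathbb E_{\xi\sim q_a}V_{n-1}^\nu(z+M_a\xi).$$
We define $\mathrm{Regret}(\pi,\nu)=V_T^\nu(0)-\mathbb E^\pi_\nu f(Z_T)$.

**Remark 1.** Under any policy, $\mathbb E\|Z_n\|\le\sqrt n$. The Bellman operator preserves Lipschitz constants and is nonexpansive in the supremum norm. Hence
$$|V_n^\nu(z)-V_{n'}^\nu(z')|\le\|z-z'\|+\sqrt{|n-n'|},\tag{1}$$
and every policy has regret at most $2\sqrt T$.

**Conventions.** We take $K,T\ge2$. Positive constants $c,C,C_0,\dots$ depend only on $d$ and $\beta$. We write $\mathrm{TV}$ for total variation distance and $W_2$ for quadratic Wasserstein distance.

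## 3 Algorithms

We describe a performance bound and two policies. The first policy handles unknown covariances. The second assumes known covariances and uses the bound to monitor its own decisions.

### 3.1 A bound shared by all laws with the same covariances

Regret is the expected sum of the gaps in the Bellman equation, but these gaps depend on the unknown laws. We replace them with gaps computed from a single reference instance.

**Proposition 1 (Common gaps).** Fix $f$, $T$, a number $b\ge1$, and a reference instance $\mu=(M_a,p_a)_a$ with $p_a\in\mathcal D^+$. There are functions $S_a(n,z)\in[0,3]$ such that
$$S_a(n,z+y)\le e^{\|y\|/b}S_a(n,z)\tag{2}$$
and the following holds. Run any policy from $z$ for $n\le T$ rounds on any instance $(M_a,q_a)_a$ with $q_a\in\mathcal D^+$. Let $J$ be the sum over these rounds of $S$, evaluated at the chosen arm, the remaining horizon and the current state. Then
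$$\tfrac12\mathbb EJ-C(b+K\log T)\le V_n^\mu(z)-\mathbb Ef(Z_{\rm end})\le\tfrac32\mathbb EJ+C(b+K\log T).\tag{3}$$

The functions are constructed explicitly in Appendix A.

### 3.2 Explore-then-Track

**Policy $\pi^{\rm ETT}$.** This policy estimates the covariances and plans in a Gaussian model whose actions last for blocks of $w$ rounds. It then follows the action recommended at a favorable nearby state. This device is proximal aiming, from control theory (Krasovskii & Subbotin, 1988; Clarke et al., 1997).

> **Algorithm 1: ETT**
>
> 1. Set $w=\lceil\sqrt{T\log(2K)/K}\rceil$ and $\lambda=\sqrt{Kw}$. If $Kw>T$, play arbitrarily throughout.
> 2. Pull each arm $w$ times. Let $\hat\Sigma_a$ be its empirical second-moment matrix.
> 3. Set $N=\lfloor T/w\rfloor-K$. Compute $G_0=f$ and $G_k(z)=\max_a\mathbb E\,G_{k-1}(z+\zeta_a)$, where $\zeta_a\sim N(0,w\hat\Sigma_a)$.
> 4. For $k=N,\dots,1$, at the current state $z$, choose $y$ maximizing $G_k(y)-\|z-y\|^2/\lambda$. Pull an arm attaining $G_k(y)$ for $w$ rounds.
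> 5. Play any remaining rounds arbitrarily.

### 3.3 Relay-and-Restart

Suppose that the matrices $M_a=\Sigma_a^{1/2}$ are known. We may then assume that the policy observes $\xi$ itself. Indeed, it recovers the projection of $\xi$ onto the range of $M_a$, and it can fill the remaining coordinates with independent signs. This increases $\beta$ by a factor of at most $\sqrt2$.

An optimal policy for an estimated model may depend on fine details that the estimate gets wrong. We therefore pass the observations through a relay that hides such details and nearly preserves partial sums.

**The relay.** Let $L=\lceil\log_2T\rceil+1$ and $\sigma^2=3L$. A relay with model $\theta\in\mathcal D$ has registers $D_0,\dots,D_L$, initially independent $N(0,2\sigma^2I)$. It processes its $t$-th input $\xi_t$ in two steps.

1. For each $k\in[L]$ such that $2^{k-1}$ divides $t$, in increasing order, it *mixes* registers $k-1$ and $k$. That is, it replaces $(D_{k-1},D_k)$ by $(\bar D+G,\bar D-G)$, where $\bar D$ is their average and $G\sim N(0,\sigma^2I)$ is fresh.
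2. It sets $Y=D_0+\xi_t$ and draws its output $\hat\xi_t$ from the law proportional to $e^{-\|Y-x\|^2/(4\sigma^2)}\theta(dx)$. It then sets $D_0=Y-\hat\xi_t$.

Appendix C defines a noisy linear *summary* of the first $\ell$ inputs, through which alone they influence the first $\ell$ outputs. Write $O_\ell(q)$ for the law of this summary under i.i.d. inputs from $q$. Appendix C also supplies a finite set $\Theta\subset\mathcal D$ that approximates all these laws.

**Policy $\pi^{\rm RR}$.** Use Proposition 1 with Gaussian reference laws. Set
$$b=C_1K(\log T)^{3/2},\qquad h=C_2b,\qquad B=\lceil C_3K^2(\log T)^{d+1}\rceil,$$
for sufficiently large constants.

> **Algorithm 2: RR**
>
> Pull each arm $B$ times, as far as the horizon permits. Then repeat the following epoch.
>
> 1. For each arm $a$, with $n_a$ pulls so far, set $\ell_a=\lfloor n_a/B\rfloor$. Split its first $B\ell_a$ observations into $B$ batches and form their summaries.
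> 2. Choose $\theta_a\in\Theta$ by minimum-distance estimation among the laws $O_{\ell_a}(\theta)$. Reuse the estimate if $\ell_a$ is unchanged.
> 3. Start a fresh relay with model $\theta_a$ for each arm. From the current state, run the optimal policy of $(M_a,\theta_a)_a$, feeding it the relay outputs in place of the observations.
> 4. End the epoch when time runs out or some arm $a$ has been pulled $\ell_a$ times within it. End it early, as a *failure*, if its sum of gaps $S$ along the actual states exceeds $h$.

## 4 Analysis

We begin with the accuracy of the Gaussian benchmark.

**Theorem 1 (Two moments determine the value).** Let $\mu$ and $\nu$ have laws in $\mathcal D^+$ and the same covariances. For all $n\le T$ and all $z$,
$$|V_n^\mu(z)-V_n^\nu(z)|\le CK\log T.$$

**Corollary 1 (Rate in Peng's theorem).** Fix an instance and a $1$-Lipschitz function $\varphi$. Then $v_T=\sup_\pi\mathbb E^\pi\varphi(Z_T/\sqrt T)$ converges to a limit $v$, and
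$$|v_T-v|\le CK\,\frac{\log T}{\sqrt T}.$$

Peng's theorem identifies $v$ as the $G$-normal expectation of $\varphi$. Uniformly over $\varphi$, the order $T^{-1/2}$ cannot be improved. To see this, let all arms produce fair signs and let $\varphi$ be the distance to $T^{-1/2}\mathbb Z$.

The proofs are in Appendix A. Like Krylov (2020), we use the fact that averaging translates of a Bellman supersolution gives another supersolution. The usual argument smooths at one scale and bounds the error from changing the law through a worst-case derivative. We instead express that error in terms of the nonnegative Bellman gaps at later times. A heavy-tailed average over space and time then makes the gaps absorb the error, at a constant cost per dyadic scale.

**Theorem 2 (Minimax regret).** Let $K\le T$.

(a) For every payoff and instance,
$$\mathrm{Regret}(\pi^{\rm ETT},\nu)\le C\,(KT\log(2K))^{1/4}.$$

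(b) Suppose that $d\ge2$, $K\ge3$ and $T\ge C$. There is a payoff for which every policy has regret at least $c(KT)^{1/4}$ on some instance.

The proof is in Appendix B. Exploring each arm $w$ times displaces the state by about $\sqrt{Kw}$. It leaves a relative covariance error of about $w^{-1/2}$, which costs about $\sqrt{T/w}$ over the horizon. The lower bound shows that a policy cannot avoid both costs.

**Theorem 3 (Known covariances).** For every payoff and every instance with the given covariances,
$$\mathrm{Regret}(\pi^{\rm RR},\nu)\le CK^4(\log T)^{d+4}.$$

The proof is in Appendix C. Proposition 1 turns regret into an observable nonnegative cost, which the policy caps in each epoch. It is therefore enough for an epoch to succeed with constant probability.

## 5 Conclusion

With equal means and $d\ge2$, the minimax regret grows as $T^{1/4}$. This polynomial cost comes entirely from the unknown covariances: once they are given, the regret is polylogarithmic.

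Several questions remain. Our lower bound uses two dimensions and a nonconcave payoff, so faster rates may hold for scalar outcomes or concave payoffs. Theorem 2 leaves a gap of $(\log K)^{1/4}$. We do not claim that Algorithm 2 is computationally efficient, or that the dependence on $K$ in Theorems 1 and 3 is optimal.

## References

- Agrawal, S. and Devanur, N. (2014). Bandits with concave rewards and convex knapsacks. *EC*.
- Badanidiyuru, A., Kleinberg, R. and Slivkins, A. (2013). Bandits with knapsacks. *FOCS*.
- Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Related Fields*, 178.
- Chan, T.-H. H., Shi, E. and Song, D. (2011). Private and continual release of statistics. *ACM TISSEC*, 14.
- Chen, Z., Epstein, L. and Zhang, G. (2023). A central limit theorem, loss aversion and multi-armed bandits. *J. Econom. Theory*, 209.
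- Clarke, F., Ledyaev, Y., Sontag, E. and Subbotin, A. (1997). Asymptotic controllability implies feedback stabilization. *IEEE Trans. Automat. Control*, 42.
- Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.
- Dwork, C., Naor, M., Pitassi, T. and Rothblum, G. (2010). Differential privacy under continual observation. *STOC*.
- Flajolet, A. and Jaillet, P. (2015). Logarithmic regret bounds for bandits with knapsacks. arXiv:1510.01800.
- Ghosal, S. and van der Vaart, A. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.*, 29.
- Huang, S. and Liang, G. (2019). A monotone scheme for G-equations with application to the explicit convergence rate of robust central limit theorem. Preprint.
- Krasovskii, N. and Subbotin, A. (1988). *Game-Theoretical Control Problems*. Springer.
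- Krylov, N. (2020). On Shige Peng's central limit theorem. *Stochastic Process. Appl.*, 130.
- Li, X., Sun, C. and Ye, Y. (2021). The symmetry between arms and knapsacks: a primal-dual approach for bandits with knapsacks. *ICML*.
- Peng, S. (2019). *Nonlinear Expectations and Stochastic Calculus under Uncertainty*. Springer.
- Song, Y. (2020). Normal approximation by Stein's method under sublinear expectations. *Stochastic Process. Appl.*, 130.

## A Proof of Theorem 1

### A.1 A uniform convolution estimate

Let $\gamma$ be a Schwartz probability density whose Fourier transform is supported in the unit ball. Let $g$ be the probability density proportional to $(1+\|x\|)^{-d-2}$, which has a finite first moment. Write $\gamma_m(x)=m^{-d}\gamma(x/m)$, and define $g_R$ likewise.

**Lemma 1.** There are $m_0\ge1$ and $C_0$ such that, for all $m\ge m_0$, $j\ge0$ and $p,q\in\mathcal D^+$,
$$|(q-p)*p^{*j}*\gamma_m|\le C_0R^{-3}\,g_R*\gamma_m\quad\text{pointwise, where }R=\sqrt{j+m^2}.$$

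*Proof.* We use the standard Fourier method for local limit theorems. The moments of each order are uniformly bounded on $\mathcal D^+$. Hence we can choose $m_0$ so that, on $\|u\|\le1/m_0$, the function $\psi=\log\hat p$ satisfies $\operatorname{Re}\psi(u)\le-\|u\|^2/4$ and $\|\nabla\psi(u)\|\le C\|u\|$, and has bounded derivatives of orders $2,\dots,d+2$.

Let $\chi=(q-p)*p^{*j}*\gamma_m$. The function
$$R^3\hat\chi(\omega/R)=R^3(\hat q-\hat p)(\omega/R)\cdot e^{j\psi(\omega/R)}\cdot\hat\gamma(m\omega/R)$$
is smooth and supported in $\|\omega\|\le R/m$. On this set, the derivatives of orders $0,\dots,d+2$ of its three factors are bounded as follows.

- For the first factor the bound is $C(1+\|\omega\|)^3$, because $p$ and $q$ have the same moments through order two.
- For the second it is $C(1+\|\omega\|)^{d+2}e^{-\|\omega\|^2/4}$, because $j\le R^2$ and $j\|\omega\|^2/R^2\ge\|\omega\|^2-1$.
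- For the third it is $C$, because $m\le R$.

The derivatives of the product thus have bounded $L^1$ norms. Fourier inversion gives $R^{d+3}|\chi(Rx)|\le C(1+\|x\|)^{-d-2}$, that is, $|\chi|\le CR^{-3}g_R$.

Finally, $g_R(x-y)\ge g_R(x)(1+\|y\|/R)^{-d-2}$. Since $m\le R$, this implies $g_R*\gamma_m\ge c\,g_R$. ∎

### A.2 Proof of Proposition 1

**Kernels.** A kernel is a finite measure $H$ on $\mathbb Z_{\ge0}\times\mathbb R^d$, acting on functions by
$$(HU)(n,z)=\int U(n-j,z+x)\,H(dj,dx).$$
Composition is convolution, so kernels commute. For a positive kernel, define its *size* as $\int(\sqrt j+\|x\|)\,dH$. Size is subadditive under composition of probability kernels.

Write $[j,p]_a$ for the kernel with time shift $j$ whose space shift is $M_a\xi$, with $\xi\sim p$. The transition kernels of the two instances are $P_a=[1,p_a]_a$ and $Q_a=[1,q_a]_a$.

**Extension to negative times.** Set $U(n,\cdot)=V_n^\mu$ for $n\ge0$. For $k\ge0$, set
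$$U(-k,z)=\inf_y\Big\{f(y)+\sqrt{\|z-y\|^2+k}\Big\}-2\sqrt k.$$
The two definitions agree at zero. The function $U$ is $1$-Lipschitz in $z$, and $f-2\sqrt k\le U(-k,\cdot)\le f$.

For an outcome $X$ and any $y$, Jensen's inequality gives
$$\begin{aligned}\mathbb EU(-k-1,z+X)&\le f(y)+\sqrt{\|z-y\|^2+k+2}-2\sqrt{k+1}\\&\le f(y)+\sqrt{\|z-y\|^2+k}-2\sqrt k.\end{aligned}$$
The second line uses $\sqrt{k+2}-\sqrt k\le2(\sqrt{k+1}-\sqrt k)$. Thus $s_a=(I-P_a)U$ is nonnegative at all integer times. Also $s_a\le3$, since $U(n,z)-U(n-1,z)\le2$. By (1),
$$|U(n-j,z+x)-U(n,z)|\le\|x\|+3\sqrt j\qquad(n,j\ge0).\tag{4}$$

**The averaging kernel.** Let $R_j=\sqrt{j+m^2}$, and define
$$\Gamma_a=[0,\gamma_m]_a,\qquad\mathcal K_a=2C_0\sum_{j=0}^{T-1}R_j^{-3}\,[j+1,g_{R_j}]_a.$$
The mass $\kappa$ of $\mathcal K_a$ is at most $6C_0/m$. Fix a constant $m\ge m_0$ for which $\kappa\le1/2$. The size of $\mathcal K_a$ is at most $C\sum_{j<T}R_j^{-2}\le C\log T$. Now put
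$$H_a=(1-\kappa)\sum_{k\ge0}\mathcal K_a^k.$$
This is a probability kernel, and $\mathcal K_aH_a\le H_a$ as measures. The size of $\mathcal K_a^k$ is at most $k\kappa^{k-1}$ times that of $\mathcal K_a$, so $H_a$ has size at most $C\log T$.

Let $\Lambda$ be the purely spatial probability kernel with density proportional to $e^{-\|x\|/b}$. Define
$$\rho=\Lambda\prod_a\Gamma_aH_a,\qquad W=\rho U,\qquad S_a=\rho s_a=(I-P_a)W.$$
None of these objects depends on the laws $q_a$. We have $S_a\in[0,3]$, and the factor $\Lambda$ gives (2). By (4),
$$|W(n,z)-V_n^\mu(z)|\le C(b+K\log T)\qquad(n\ge0).\tag{5}$$

**Absorbing the error.** The identity $I=\sum_{j<T}P_a^j(I-P_a)+P_a^T$ yields
$$(Q_a-P_a)\Gamma_aU=\sum_{j<T}(Q_a-P_a)P_a^j\Gamma_as_a+(Q_a-P_a)P_a^T\Gamma_aU.$$
Since $s_a\ge0$, Lemma 1 bounds the sum in absolute value by $\frac12\mathcal K_a\Gamma_as_a$.

The last term integrates a $1$-Lipschitz function, at a single time, against a signed measure of total mass zero. By Lemma 1, the first absolute moment of that measure is at most $CR_T^{-2}\le C/T$. This bounds the last term.

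Applying the remaining factors of $\rho$, and using $\mathcal K_aH_a\le H_a$, we obtain $|(Q_a-P_a)W|\le\frac12S_a+C/T$. Therefore
$$\tfrac12S_a-C/T\le(I-Q_a)W\le\tfrac32S_a+C/T.$$
Along any policy, the expected sum of the middle terms is $W(n,z)-\mathbb EW(0,Z_{\rm end})$. Together with (5), this proves (3). ∎

### A.3 Proofs of Theorem 1 and Corollary 1

Apply the left inequality of (3), with $b=1$, to the optimal policy of $\nu$. Since $J\ge0$, we get $V_n^\nu\le V_n^\mu+CK\log T$. Exchanging the instances proves Theorem 1. ∎

**Lemma 2.** Let $V^{\rm blk}_N$ be the optimal value for $N$ blocks, each consisting of $w$ pulls of one arm. Then
$$V_{Nw}-2\sqrt{Kw}\le V_N^{\rm blk}\le V_{Nw}.$$

*Proof.* The upper bound is immediate, and Remark 1 covers the case $N\le K$. Otherwise, simulate the optimal policy for $(N-K)w$ rounds. Whenever it requests an arm with no stored outcome, pull a block of that arm and store the outcomes, to be read in order. This takes at most $N$ blocks. Fill the remaining blocks with a fixed arm.

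Exactly $Kw$ outcomes remain unread. Given the simulated history, they are independent and centered. Hence $V_N^{\rm blk}\ge V_{(N-K)w}-\sqrt{Kw}$, and (1) finishes the proof. ∎

For the corollary, let $v_T^G$ be the analogue of $v_T$ with Gaussian arms. It equals the normalized value for $T$ Gaussian blocks of any length $w$. Lemma 2 therefore gives
$$0\le v^G_{wT}-v^G_T\le2\sqrt{K/T}.$$
Comparing two horizons through their product shows that $(v_T^G)$ is Cauchy. Its limit $v$ satisfies $|v-v_T^G|\le2\sqrt{K/T}$. Now apply Theorem 1 to $f(z)=\sqrt T\varphi(z/\sqrt T)$. ∎

## B Proof of Theorem 2

### B.1 Upper bound

**Lemma 3.** Consider two systems with centered increments whose laws are, arm by arm, within $W_2$-distance $\eta$. Let $G_k$ be the optimal value in the first system. In the second, the selection rule in line 4 of Algorithm 1 earns at least
$$G_N(z)-\lambda/4-N\eta^2/\lambda$$
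in $N$ steps from $z$.

*Proof.* Let $\Psi_k(z)=\max_y\{G_k(y)-\|z-y\|^2/\lambda\}$. Then $\Psi_N\ge G_N$ and $\Psi_0\le f+\lambda/4$.

For the selected point $y$ and arm, couple the increment $X'$ of the first system with the increment $X$ of the second so that $\mathbb E\|X-X'\|^2\le\eta^2$. Since $X-X'$ is centered,
$$\mathbb E\Psi_{k-1}(z+X)\ge\mathbb EG_{k-1}(y+X')-\frac{\|z-y\|^2+\eta^2}{\lambda}=\Psi_k(z)-\frac{\eta^2}{\lambda}.$$
Summing over $k$ proves the claim. ∎

If $Kw>T$, the regret is at most $2\sqrt T\le2\lambda$. Otherwise, let $\eta$ be the largest $W_2$-distance, over arms, between a true block sum and $N(0,w\hat\Sigma_a)$.

We use the Wasserstein central limit theorem of Bonis (2020). For a centered law $q$ with identity covariance, it bounds $W_2(q^{*w},N(0,wI))$ by a constant depending only on $d$ and $\mathbb E\|\xi\|^4$.

Write $\hat\Sigma_a=M_a\hat I_aM_a^\top$, where $\hat I_a$ is the empirical second moment of the underlying vectors $\xi$. Then
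$$\eta\le C+\sqrt w\max_a\|\hat I_a^{1/2}-I\|_F\le C+\sqrt w\max_a\|\hat I_a-I\|_F.$$
Hoeffding's inequality and a union bound give $\mathbb E\eta^2\le C\log(2K)$.

Condition on the exploration phase, and let $z$ be its final state. Lemma 3 compares ETT with $G_N(z)$. With the systems exchanged, it also compares $G_N(z)$ with $V_N^{\rm blk}(z)$. The leftover rounds cost at most $\sqrt w$. Thus ETT earns at least
$$V_N^{\rm blk}(z)-\lambda/2-2N\eta^2/\lambda-\sqrt w.$$
By Lemma 2 and (1), $V_N^{\rm blk}(z)\ge V_T(0)-\|z\|-C\lambda$. Also $\mathbb E\|z\|\le\lambda$ and $N\log(2K)\le\lambda^2$. The regret is therefore at most $C\lambda\le C(KT\log(2K))^{1/4}$. ∎

### B.2 Lower bound

**Instances.** Write the first two coordinates as $z=(x,y)$, and leave all others at zero. There is a *null arm* with outcome $0$, and a *horizontal arm* with outcome $(\pm1,0)$, where the sign is fair.

The other $K-2$ arms are *test arms*. In instance $0$, each returns two independent fair signs. In instance $i$, test arm $i$ instead returns $(e_1,e_2)\in\{\pm1\}^2$ with probability $(1+\delta e_1e_2)/4$, where $\delta\le1/2$.

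After division by $\sqrt2$, these outcomes belong to our model, with $\|\xi\|^2\le d+2\le\beta^2$. We ignore this scaling, and the constant scaling of the payoff below.

**Payoff.** Let $s=\lfloor\sqrt T/8\rfloor\ge2$ and $\varepsilon=\delta/288$. Define
$$F_1(z)=\frac{xy-|y|(s-x)^+}{s},\qquad F_2(z)=55s-220(\|z\|_\infty-3s).$$
Set $F=\min(F_1,F_2)$ on $\|z\|_\infty\le5s$, and $F=F_2$ on $\|z\|_\infty\ge3.5s$. Since $|F_1|\le55s$ on the first region, these definitions agree on the overlap, and $F=F_1$ on $\|z\|_\infty\le3s$. The payoff is
$$f(z)=F(z)-\varepsilon|x|.$$
It is $221$-Lipschitz, and $f(0)=0$.

Call the expected one-step change of a function its *drift*. The function $F_1$ is concave in each coordinate separately, so its drift is nonpositive for every arm of instance $0$. Introducing the correlation $\delta$ adds
$$\delta\,\mathbb E_0[e_1e_2F_1(x+e_1,y+e_2)]\le2\delta/s.$$
The concave functions $F_2$ and $-|x|$ always have nonpositive drift. From any point, all possible steps stay within one of the two regions defining $F$, and upper bounds on drift are preserved by minima. Hence $F$ and $f$ have nonpositive drift, except under the correlated arm, where their drift is at most $2\delta/s$.

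**Optimal value in instance $i$.** Pull the horizontal arm until $|x|=2s$, for at most $T/2$ rounds. The unrestricted exit time has mean $4s^2\le T/16$, so we reach $x=2s$ with probability at least $3/8$.

In that case, pull arm $i$ for $\lfloor s^2/4\rfloor$ rounds, stopping early if either coordinate moves by $s$. Kolmogorov's inequality bounds the probability of stopping early by $1/2$. Use the null arm in all remaining rounds.

This policy pulls arm $i$ at least $s^2/48$ times in expectation, and each such pull adds $\delta$ to $\mathbb E[xy]$. It ends in $\|z\|_\infty\le3s$ with $|y|(s-x)^+=0$. Therefore
$$V_T^{(i)}(0)\ge\delta s/48-3\varepsilon s=\delta s/96.\tag{6}$$

**Small regret in instance $0$ limits exploration.** Fix a policy, and let $r_0$ be its regret in instance $0$, where the optimal value is zero. Let $N$ count its test pulls. Let $N_0$ count those made at states with $y=0$ and $|x|\le s/2$. At each of the latter, $F$ has drift at most $-1/2$. Thus
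$$r_0\ge\varepsilon\,\mathbb E_0|x_T|+\tfrac12\mathbb E_0N_0.$$
By Doob's inequality, the probability that $|x|$ ever exceeds $s/2$ is at most $2r_0/(\varepsilon s)$.

Let $N'$ count the test pulls made before this happens. Indexed by test pulls, $y$ is a simple random walk, which we extend indefinitely. Each of these $N'$ pulls lies in an excursion from zero begun by a pull counted in $N_0$. Given the past, an excursion lasts more than $k$ steps with probability at most $C/\sqrt k$. It follows that $\mathbb E_0\min(N',n)\le C\sqrt n\,\mathbb E_0N_0$ for every $n\ge1$. Consequently,
$$\mathbb P_0(N\ge n)\le\frac{2r_0}{\varepsilon s}+\frac{Cr_0}{\sqrt n}.\tag{7}$$

**Change of measure.** For a small absolute constant $\alpha$, take
$$n=\lceil\alpha\sqrt{KT}\rceil,\qquad\delta=\alpha\sqrt{K/n}.$$
For large $T$, we have $n\le2\alpha T$ and $\delta\le\sqrt\alpha\le1/2$. Both $\delta s$ and $\sqrt n$ are at least a constant multiple of $(KT)^{1/4}$. By (7), either $r_0\ge c(KT)^{1/4}$, in which case we are done, or $\mathbb P_0(N\ge n)\le\alpha$.

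In the latter case, choose a test arm $i$ that receives at most $n/(K-2)$ of the first $n$ test pulls in $\mathbb P_0$-expectation. Each pull of it contributes $-\frac12\log(1-\delta^2)\le\delta^2$ to the relative entropy. Pinsker's inequality, applied to the history stopped at the $n$-th test pull, gives
$$\mathbb P_i(N\ge n)\le\alpha+\delta\sqrt{\frac{n}{2(K-2)}}\le3\alpha.$$
Hence $\mathbb E_iN\le5\alpha T$, and the drift bound yields
$$\mathbb E_if(Z_T)\le10\alpha\delta T/s.$$
Since $T\le256s^2$, this is at most $\delta s/192$ for small enough $\alpha$. By (6), the regret in instance $i$ is at least $\delta s/192\ge c(KT)^{1/4}$. ∎

## C Proof of Theorem 3

We may assume $KB\le T$, since otherwise Remark 1 gives the result.

### C.1 Properties of the relay

The dyadic schedule adapts the binary counting mechanism from differential privacy (Dwork et al., 2010; Chan et al., 2011).

**Lemma 4.** Let $\ell\le T$.

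(a) If the inputs are i.i.d. from the relay's model $\theta$, then so are the outputs, and
$$\mathbb E\max_{t\le T}\Big\|\sum_{u\le t}(\xi_u-\hat\xi_u)\Big\|\le C(\log T)^{3/2}.$$

(b) There is a summary $O=\mathbf G+\sum_{t\le\ell}v_t\otimes\xi_t$ with the following properties. The entries of $\mathbf G$ are independent $N(0,\sigma^2)$. The vectors $v_t$ are deterministic, do not depend on $\theta$, and satisfy $\|v_t\|\le\sigma$. The first $\ell$ outputs are a function of $O$, $\theta$ and independent randomness. Moreover, $O$ determines estimates of all input partial sums whose maximal error has expectation at most $C(\log T)^{3/2}$, under any input law.

*Proof.* (a) Mixing preserves the joint law of the registers. Step 2 resamples the pair $(\xi_t,D_0)$ conditionally on its sum, and so preserves its product law. By induction, the outputs are i.i.d. from $\theta$, and the registers are independent $N(0,2\sigma^2I)$ vectors, independent of the outputs so far.

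The difference of partial sums equals the current sum of the registers minus their initial sum. Each of these sums is Gaussian with covariance $2\sigma^2(L+1)I$. The Gaussian maximal inequality gives the bound.

(b) Compare a run having $\xi_t=x$ with one having $\xi_t=0$. Use the same initial registers and the same sampling randomness. In the second run, add $x$ to the noise of the first mix at time $t$. Then $Y$ is the same in both runs, and the only remaining difference is a deficit of $x$ in register $1$.

Whenever a later mix involves the deficient register, add $x/2$ to that mix's noise. This leaves the lower register correct and puts the whole deficit in the upper register. All outputs therefore agree.

A deficit that enters register $k<L$ leaves it at the first multiple of $2^k$ at or after its entry. The top pair is mixed at most once. So at most $2L$ noises are changed, each by $x$ or $x/2$. Repeating this for every $t$ shows that the outputs equal those of a run with zero inputs and linearly shifted mixing noises.

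Let $O$ consist of these shifted noises, together with the input sums over all dyadic intervals in $[\ell]$, each perturbed by fresh $N(0,\sigma^2I)$ noise. Every input lies in at most $L$ such intervals, so $\|v_t\|^2\le3L=\sigma^2$. Every prefix is a disjoint union of at most $L$ dyadic intervals. The Gaussian maximal inequality again bounds the estimation error. ∎

The next lemma is a moment-matching argument for Gaussian mixtures, in the manner of Ghosal & van der Vaart (2001).

**Lemma 5.** There is $\Theta\subset\mathcal D$ with $\log|\Theta|\le C(\log T)^{d+1}$ such that every $q\in\mathcal D$ has some $\theta\in\Theta$ satisfying
$$\mathrm{TV}(O_\ell(q),O_\ell(\theta))\le\frac1{100T}\qquad\text{for all }\ell\le T.$$

*Proof.* Replace the inputs one at a time. The vector $\mathbf G+v_t\otimes\xi_t$ reveals $\xi_t$ only through Gaussian noise of variance $\sigma^2/\|v_t\|^2\ge1$. Hence
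$$\mathrm{TV}(O_\ell(q),O_\ell(\theta))\le T\cdot\mathrm{TV}\big(q*N(0,I),\theta*N(0,I)\big).$$
For a multi-index $\alpha$, let $u_\alpha(q)=\mathbb E_q\xi^\alpha/\sqrt{\alpha!}$. These are the orthonormal Hermite coefficients of the density of $q*N(0,I)$ relative to $N(0,I)$. By Cauchy–Schwarz, the last total variation distance is at most $\|u(q)-u(\theta)\|_2$.

For independent $\xi,\xi'\sim q$,
$$\sum_{|\alpha|=k}u_\alpha(q)^2=\frac{\mathbb E\langle\xi,\xi'\rangle^k}{k!}\le\frac{\beta^{2k}}{k!}.$$
Thus the coordinates of order above $C\log T$ have norm at most $1/(400T^2)$. There are at most $C(\log T)^d$ other coordinates, each bounded by $e^{\beta^2/2}$. Partition their range into cubes of diameter $1/(200T^2)$, and choose one law from each occupied cube. ∎

### C.2 Accuracy of the estimates

We use the following guarantee for the minimum-distance estimator (Devroye & Lugosi, 2001, Chapter 6). Given i.i.d. samples and finitely many candidate densities, its total variation error is at most three times that of the best candidate, plus $2\Delta$. Here $\Delta$ is the largest error of the empirical measure on the sets where one candidate density exceeds another.

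Fix an arm $a$ and a length $\ell\le T$, and regard the arm's outcomes as drawn in advance. Its first $B\ell$ outcomes give $B$ independent summaries. There are at most $|\Theta|^2$ comparison sets. For large $C_3$, Hoeffding's inequality gives $\Delta\le1/(100K)$ except with probability $1/(KT^2)$.

Call an epoch *accurate* if
$$\mathrm{TV}\big(O_{\ell_a}(q_a),O_{\ell_a}(\theta_a)\big)\le\frac1{20K}\qquad\text{for every }a.$$
This event is determined at the start of the epoch. By Lemma 5 and a union bound over $(a,\ell)$, all epochs are accurate with probability at least $1-1/T$.

### C.3 An accurate epoch rarely fails

Condition on the start of an accurate epoch. Run it without the failure rule, and let $J$ be its sum of gaps. Let $\tilde J$ be the same sum, evaluated at the states reconstructed from the noisy partial sums of Lemma 4(b).

For large $C_1$, Markov's inequality shows that all reconstructed states are within $b$ of the actual ones with probability at least $19/20$, under any input laws. On this event, (2) gives
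$$J/e\le\tilde J\le eJ.\tag{8}$$

Suppose first that the inputs follow the estimated laws $\theta_a$, and continue the epoch's policy to the end of the horizon. By Lemma 4(a), the relay outputs generate an exact run of the optimal policy for that model. The actual final state differs from the simulated one by at most $CK(\log T)^{3/2}\le Cb$ in expectation. Theorem 1 and the left inequality of (3) now give $\mathbb E_\theta J\le C_4b$. Markov's inequality and (8) imply
$$\mathbb P_\theta(\tilde J>20eC_4b)\le2/20.$$

The variable $\tilde J$ is a function of the $K$ summaries and independent randomness, since the relay outputs determine all actions. By accuracy, replacing the laws $\theta_a$ with the true laws changes this probability by at most $1/20$. Using (8) once more gives
$$\mathbb P_\nu(J>20e^2C_4b)\le4/20.$$
With $C_2=20e^2C_4$, an accurate epoch therefore fails with conditional probability at most $1/5$.

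### C.4 Summing over epochs

Every epoch that does not fail, except possibly the last, increases some $n_a$ by $\lfloor n_a/B\rfloor\ge n_a/(2B)$. There are at most $CKB\log T$ such epochs. By Section C.3, the expected number of accurate epochs is also at most $CKB\log T$.

Each epoch contributes at most $h+3$ to the total sum of gaps. The initial pulls contribute at most $3KB$. The event that some epoch is inaccurate contributes at most $3T\cdot T^{-1}$ in expectation. Hence
$$\mathbb EJ_{\rm total}\le CKBb\log T\le CK^4(\log T)^{d+4}.$$
Theorem 1 and the right inequality of (3) give
$$\mathrm{Regret}(\pi^{\rm RR},\nu)\le\tfrac32\mathbb EJ_{\rm total}+C(b+K\log T)\le CK^4(\log T)^{d+4}.\qquad∎$$
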